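# Strong Mixing without a Rate for Markov Chains: Almost Sure Convergence of the k-NN Regression Estimate and the Bernoulli Property

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider observations that are measurable functions of independent noise and of a stationary Markov chain on a standard Borel space. For ergodic aperiodic chains we prove a dichotomy. If the chain is α-mixing, however slowly, the k-nearest neighbor regression estimate converges almost surely in $L_1$ whenever $k\to\infty$ and $k/n\to0$. This requires only a bounded response and a design law that gives no mass to spheres. If the chain is not α-mixing, no estimate is consistent for all such observations, even in probability. We also prove that every stationary α-mixing Markov chain is isomorphic to an i.i.d. sequence, which answers a question of Ornstein for Markov chains on general state spaces. The main step is a form of Berbee's coupling for variables with exponentially many values.

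**Keywords:** Nonparametric regression, k-nearest neighbor estimator, strong mixing, Markov chains, almost sure convergence, Bernoulli shifts.

## Introduction.

For i.i.d. data, the nearest neighbor method needs no smoothness of the regression function. Stone (1977) proved its universal consistency when $k\to\infty$ and $k/n\to0$. Devroye et al. (1994) obtained almost sure $L_1$ convergence for bounded responses under the same two conditions. For general stationary ergodic data, Adams and Nobel (1998) and Nobel (1999) showed that no density or regression estimate is universally consistent.

Several works lie between these extremes. Irle (1997) studied consistency under mixing conditions. Yakowitz (1993) and Sancetta (2009) treated recurrent Markov chains under regularity assumptions. Holst and Irle (2001) computed the asymptotic classification risk for a class that includes hidden Markov models, and Gao et al. (2026) studied neighbor radii under dependent sampling.

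Our starting point is Al-shakh, Deribati and Younso (2022). They combine Berbee's lemma with McDiarmid's inequality to obtain almost sure convergence for β-mixing sequences. They assume $\beta(n)=O(n^{-\rho})$ with $\rho>1$, $k/\sqrt n\to\infty$ and two conditions on a block length. They illustrate the estimate on an autoregression and propose the study of other types of mixing.

Their method depends on approximating a mixing sequence by independent blocks. For finite-valued α-mixing sequences, the corresponding structural question is due to Ornstein: is such a sequence isomorphic to a Bernoulli shift? See Bradley (2005, Question 4). Friedman and Ornstein (1970) proved this under β-mixing, which covers aperiodic Harris chains. Martin (1974) proved it under a superexponential rate of α-mixing. Dolgopyat et al. (2024) proved the Bernoulli property for exponentially mixing smooth volume-preserving systems.

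## STUDY PROBLEM:

Autoregressive and state space models are functions of Markov chains. Such a chain can be α-mixing while $\beta(n)=1$ for every $n$, so neither regeneration nor Berbee's lemma applies to it. We ask which chains allow universal regression estimation, and whether a mixing rate is needed.

## OBJECTIVES:

We show that, for ergodic aperiodic chains, α-mixing with no rate is necessary and sufficient for universal regression with bounded responses. We then show that it implies the Bernoulli property. As far as we know, the consistency result is new even for Harris chains. All three of our theorems assume the Markov property.

## MATERIAL AND METHODS.

## 1. Nearest Neighbor Regression estimate:

Let $Z=(Z_t)_{t\in\mathbb Z}$ be a strictly stationary Markov chain on a standard Borel space $E$, with marginal law $\pi$ and transition operator $P$. Let $(U_t)$ be i.i.d. uniform variables on $[0,1]$, independent of $Z$. A sample is **driven by $Z$** if
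$$(X_t,Y_t)=\Phi(Z_t,U_t)\in\mathbb R^d\times\mathbb R$$
for some Borel map $\Phi$. Write $\mathcal D_n=((X_t,Y_t))_{1\le t\le n}$. Let $\mu$ be the law of $X_1$, and let $m(x)=\mathbb E(Y_1\mid X_1=x)$.

Order the data by increasing Euclidean distance from $x$, breaking ties by indices. The k-NN estimate and its error are
$$m_{n,k}(x)=\frac1k\sum_{i=1}^kY_{(i)}(x),\qquad J_{n,k}=\int|m_{n,k}-m|\,d\mu .$$
We assume that
$$Y_1\text{ is bounded},\qquad \mathbb P(\|X_1-x\|=r)=0\quad\text{for all }x\in\mathbb R^d,\ r\ge0. \tag{1.1}$$
The second condition holds if $\mu$ has a density. For any $\mu$, it can be arranged in the usual way by appending an independent uniform coordinate to $X_t$.

## 2. Mixing conditions.

For two σ-algebras, put
$$\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,\,B\in\mathcal B}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|.$$
Let $\mathcal F_a^b=\sigma(Z_t:a\le t\le b)$. By the Markov property,
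$$\alpha(n):=\alpha(\mathcal F_{-\infty}^0,\mathcal F_n^\infty)=\alpha(\sigma(Z_0),\sigma(Z_n)).$$
The chain is **α-mixing** if $\alpha(n)\to0$.

It is **ergodic and aperiodic** if, for every $r\ge1$, all bounded solutions of $P^rw=w$ are $\pi$-a.e. constant. Every α-mixing chain has this property.

For a finite-valued variable $K$, put
$$\beta(\mathcal A,K)=\frac12\sum_a\mathbb E\,\big|\mathbb P(K=a\mid\mathcal A)-\mathbb P(K=a)\big|.$$
By Berbee (1979), an enlarged probability space carries a copy $K^*$ of $K$, independent of $\mathcal A$, with $\mathbb P(K\ne K^*)=\beta(\mathcal A,K)$.

Finally, put
$$q(A)=\mathbb P\big(1_A(Z_0)\ne1_A(Z_1)\big),\qquad \kappa(\delta)=\inf\{q(A):\delta\le\pi(A)\le1-\delta\},$$
with $\inf\emptyset=1$. The chain has **no almost invariant sets** if
$$\kappa(\delta)>0\quad\text{for every }\delta\in(0,1/2]. \tag{2.1}$$

## 3. Preliminary Definitions and lemmas:

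For laws on $A^n$, with $A$ finite, let $\bar d$ be the transportation distance for the normalized Hamming metric. We write $H$ for entropy, $I$ for mutual information and $\mathrm{KL}$ for relative entropy.

**Definition 1:** A stationary sequence is *Bernoulli* if it is the image of an i.i.d. sequence under a measurable map that commutes with the shift and is invertible modulo null sets. Infinite entropy is allowed.

**Definition 2:** A stationary finite-valued sequence $(\xi_t)$ is *very weak Bernoulli* if for every $\varepsilon>0$ there is $n$ such that
$$\mathbb E\,\bar d\big(\mathrm{Law}(\xi_1^n\mid\xi_t,\ t\le0),\ \mathrm{Law}(\xi_1^n)\big)\le\varepsilon ,$$
where $\xi_a^b=(\xi_a,\dots,\xi_b)$.

We use the following published results.

**Lemma 3.1:** For bounded real variables,
$$|\mathrm{cov}(V,W)|\le4\|V\|_\infty\|W\|_\infty\,\alpha(\sigma(V),\sigma(W)).$$
See Rio (2017, Chapter 1).

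**Lemma 3.2:** Let $S_{x,r}$ be the closed ball with center $x$ and radius $r$. There is a constant $\gamma_d$ such that, for every probability measure $\mu$ on $\mathbb R^d$, every $x'$ and every $p>0$,
$$\mu\{x:\mu(S_{x,\|x-x'\|})\le p\}\le\gamma_d\,p .$$
See Györfi et al. (2002, Lemma 6.2).

**Lemma 3.3:** [Bradley]. Let $\eta\in(0,1)$. If $\alpha(\mathcal A,\mathcal B)$ is small enough in terms of $\eta$, there is $D\in\mathcal A$ with $\mathbb P(D)\ge1-\eta$ such that the maximal correlation of $\mathcal A$ and $\mathcal B$ under $\mathbb P(\cdot\mid D)$ is at most $\eta$.

See Bradley (2005, Section 2.4).

**Lemma 3.4:** [Austin]. For every $\varepsilon>0$ there are $C,b>0$ such that the following holds for every finite alphabet $A$ and all sufficiently large $r$. Let $\lambda$ be a law on $A^r$, and let $\mathrm{TC}(\lambda)$ be the sum of the entropies of its $r$ marginals minus $H(\lambda)$. Then $A^r$ has a partition into at most $Ce^{C\,\mathrm{TC}(\lambda)}$ cells such that:

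- the first cell has mass less than $\varepsilon$;
- the conditional law $\lambda_a$ on every other cell satisfies
$$\bar d(\nu,\lambda_a)\le\frac{\mathrm{KL}(\nu\|\lambda_a)}{br}+\varepsilon\quad\text{for all laws }\nu\text{ on }A^r .$$

See Austin (2018, Theorem C). The constants $C,b$ do not depend on $A$.

**Lemma 3.5:** [Ornstein]. A very weak Bernoulli sequence is Bernoulli. A system generated by an increasing sequence of Bernoulli factors is Bernoulli.

See Ornstein (1974).

## 4. Main results.

**Theorem 1:** Let $Z$ be a stationary, ergodic and aperiodic Markov chain. The following statements are equivalent.

**(a)** $Z$ is α-mixing.

**(b)** For every sample driven by $Z$ that satisfies (1.1), and all integers $1\le k_n'\le k_n''\le n$ with $k_n'\to\infty$ and $k_n''/n\to0$,
$$\max_{k_n'\le k\le k_n''}J_{n,k}\longrightarrow0\quad\text{with probability one.}$$

**(c)** There are Borel estimates $\tilde m_n(x;\mathcal D_n)$ such that $\int|\tilde m_n-m|\,d\mu\to0$ in probability for every sample driven by $Z$ with $X_1$ uniform on $[0,1]$ and $Y_1\in\{0,1\}$.

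The estimates in (c) may depend on the law of $Z$, but not on $\Phi$. Statement (b) covers any data-dependent choice of $k$ in $[k_n',k_n'']$, including cross-validation. Its conditions on $k$ are already necessary for i.i.d. samples, and these are driven by every chain.

**Theorem 2:** Let $Z$ be a stationary α-mixing Markov chain. There is $c>0$ such that
$$\sup_K\beta(\mathcal F_{-\infty}^0,K)\longrightarrow0\quad\text{as }n\to\infty,$$
where the supremum is over all $\mathcal F_n^\infty$-measurable variables $K$ with at most $e^{cn}$ values.

For comparison, the general bound of Bradley (1983) for a variable with $N$ values is of order $\sqrt N\,\alpha(n)$. Section 6 shows that the exponential order in Theorem 2 cannot be increased.

**Theorem 3:** Every stationary α-mixing Markov chain on a standard Borel space is Bernoulli. For every finite-valued Borel function $\varphi$, the sequence $(\varphi(Z_t))$ is very weak Bernoulli.

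## 5. Proof:

For Theorem 1, we discard a small fraction of the observations so that those remaining mix geometrically. We begin with three lemmas.

The first is a form of a theorem of Rosenblatt (1972), as extended by Bradley; see Bradley (2005, Section 3.1). We prove the version needed here.

**Lemma 5.1:** A stationary ergodic aperiodic chain is α-mixing if and only if (2.1) holds.

*Proof.* If $\delta\le\pi(A)\le1-\delta$, then
$$n\,q(A)\ge\mathbb P(Z_0\in A,\ Z_n\notin A)\ge\delta(1-\delta)-\alpha(n).$$
Hence α-mixing implies (2.1).

Conversely, assume (2.1). Every set satisfies $\pi(A)(1-\pi(A))\le\delta+q(A)/\kappa(\delta)$. Integrating over the level sets of $h:E\to[0,1]$ gives
$$\mathrm{var}_\pi h\le\int_0^1\pi(h>s)\,\pi(h\le s)\,ds\le\delta+\frac{\mathbb E|h(Z_1)-h(Z_0)|}{\kappa(\delta)}. \tag{5.1}$$

Suppose that $\alpha(n)\not\to0$. Then there are centered functions $u_n$ with $|u_n|\le1$ and $\|P^{2n^2}u_n\|_2\ge c_0>0$. The numbers $\|P^ju_n\|_2^2$ decrease in $j$. On some interval $[j_n-n,j_n+n]\subset[0,2n^2]$, their total decrease is at most $1/n$.

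Put $f_{n,t}=P^{j_n-t}u_n$ for $|t|\le n$, and $f_{n,t}=0$ otherwise. For $-n\le t<n$,
$$\mathbb E|f_{n,t+1}(Z_1)-f_{n,t}(Z_0)|^2=\|f_{n,t+1}\|_2^2-\|f_{n,t}\|_2^2\le1/n .$$
Let $F_n=(f_{n,t})_t:E\to[-1,1]^{\mathbb Z}$, and let $S$ be the left shift. In a metric for the product topology, the distance between $SF_n(Z_1)$ and $F_n(Z_0)$ tends to zero in probability.

Pass to a subsequence along which the law of $F_n(Z_0)$ converges to a law $\nu$. Then $\nu$ is shift invariant, and its coordinates have variance at least $c_0^2$. Applying (5.1) to $h\circ F_n$ gives
$$\mathrm{var}_\nu h\le\delta+\kappa(\delta)^{-1}\int|h-h\circ S|\,d\nu$$
for continuous $h$ with values in $[0,1]$. By approximation, this holds for all Borel $h$ with values in $[0,1]$.

Thus $\nu$ is ergodic. It must have an atom, since otherwise Rokhlin's lemma would give almost invariant sets of mass close to $1/2$. So $\nu$ is uniform on a periodic orbit, whose length is some $r\ge2$.

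Let $\omega=e^{2\pi i/r}$. Choose a continuous $h$ with values in the closed unit disc such that $|h|=1$ and $h\circ S=\omega h$ on this orbit. The functions $w_n=h\circ F_n$ satisfy
$$|w_n|\to1,\qquad w_n(Z_0)-\omega w_n(Z_1)\to0\quad\text{in }L_2 .$$
Applying (5.1) to rescaled real and imaginary parts shows that $\mathrm{var}_\pi(w_n\overline{w}_{n'})\to0$ as $n,n'\to\infty$. Therefore $\|w_n-c_{nn'}w_{n'}\|_2\to0$ for some constants $|c_{nn'}|\le1$, and $(w_n)$ is relatively compact in $L_2$.

A limit point $w$ satisfies $|w|=1$ and $w(Z_0)=\omega w(Z_1)$. It is nonconstant and $P^rw=w$, a contradiction. ∎

The next lemma starts from the principle that the absence of almost invariant sets gives a local spectral gap. For group actions, see Boutonnet et al. (2017), Marrakchi (2018) and Li et al. (2023). The passage from sets to functions is the Cheeger argument of Lawler and Sokal (1988).

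**Lemma 5.2:** Assume (2.1), and let $0<\varepsilon<1/4$. There are a set $D$ with $\pi(D)\ge1-\varepsilon$ and a number $\theta<1$ with the following property. Observe $Z$ only at its visits to $D$, and keep each visit independently with probability $1-\varepsilon$. The resulting chain has invariant law $\pi_D=\pi(\cdot\mid D)$, and its transition operator has norm at most $\theta$ on the centered functions in $L_2(\pi_D)$.

*Proof.* Put $\kappa=\kappa(\varepsilon)$ and
$$e(A,B)=\mathbb P(Z_0\in A,Z_1\in B)+\mathbb P(Z_0\in B,Z_1\in A).$$
Consider the sets $A$ with $\pi(A)\le1-\varepsilon$ and $q(A)\le\kappa\pi(A)$. By the definition of $\kappa$, each has $\pi(A)<\varepsilon$. This family contains $\emptyset$ and is closed under increasing countable unions. By exhaustion, it has a member $A^*$ that is maximal modulo null sets. Let $D=E\setminus A^*$.

If $B\subset D$ and $0<\pi(B)\le\pi(D)/2$, then $\pi(A^*\cup B)\le1-\varepsilon$. Maximality gives
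$$\kappa\pi(A^*)+\kappa\pi(B)<q(A^*\cup B)\le q(A^*)+e(B,D\setminus B).$$
Consequently
$$e(B,D\setminus B)\ge\kappa\pi(B). \tag{5.2}$$

Write $\mathcal E(f)=\mathbb E[(f(Z_1)-f(Z_0))^2;\ Z_0,Z_1\in D]$. Let $g\ge0$ be square integrable on $D$, with $\pi(g>0)\le\pi(D)/2$. Integrate (5.2) over the level sets of $g^2$ and use the Cauchy–Schwarz inequality:
$$\kappa\int_Dg^2d\pi\le\mathbb E\big[|g^2(Z_1)-g^2(Z_0)|;\ Z_0,Z_1\in D\big]\le2\,\mathcal E(g)^{1/2}\Big(\int_Dg^2d\pi\Big)^{1/2}.$$
Let $g_+$ and $g_-$ be the positive and negative parts of $f$ minus a $\pi_D$-median of $f$. Then
$$\mathcal E(f)\ge\mathcal E(g_+)+\mathcal E(g_-)\ge\frac{\kappa^2}{4}\,\pi(D)\,\mathrm{var}_{\pi_D}f .$$

Let $Q$ be the first-return operator on $D$. It preserves $\pi_D$. Counting only the returns that take one step, we obtain for real centered $f$
$$\langle f,(\mathrm{Id}-Q)f\rangle_{\pi_D}\ge\frac{\mathcal E(f)}{2\pi(D)}\ge\frac{\kappa^2}{8}\|f\|^2_{L_2(\pi_D)} .$$
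It follows that $\|(\mathrm{Id}-\varepsilon Q)f\|\ge(1-\varepsilon+\varepsilon\kappa^2/8)\|f\|$.

The kept visits have transition operator
$$(1-\varepsilon)\sum_{j\ge0}\varepsilon^jQ^{j+1}=(1-\varepsilon)Q(\mathrm{Id}-\varepsilon Q)^{-1}.$$
So we may take $\theta=(1-\varepsilon)/(1-\varepsilon+\varepsilon\kappa^2/8)$. ∎

For $0<p<1$, put
$$B(x,p)=\{x':\mu(S_{x,\|x-x'\|})\le p\}.$$
Under (1.1), this is a closed ball centered at $x$ with mass exactly $p$. The next lemma takes the place of McDiarmid's inequality.

**Lemma 5.3:** Let $\mu$ satisfy the condition in (1.1). Let $(X_i',Y_i')$ be stationary, with $0\le Y_i'\le1$ and $\mathrm{Law}(X_i')\le2\mu$. Suppose that the maximal correlation of its past and future at distance $j$ is at most $\theta^j$, where $0<\theta<1$. Put
$$g_{x,p}(i)=Y_i'1_{\{X_i'\in B(x,p)\}},\qquad R(N,p)=\frac1{Np}\int\Big|\sum_{i=1}^N\big(g_{x,p}(i)-\mathbb Eg_{x,p}(i)\big)\Big|\,\mu(dx).$$
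For every $\eta\in(0,1/2)$ there is a constant $k_0$ such that, almost surely, for all large $N$,
$$R(N,p)\le14\eta\quad\text{for all }p\in[k_0/N,\,1/2].$$

*Proof.* Fix $N,p$ with $Np\ge1$. Write $f_x(i)=g_{x,p}(i)-\mathbb Eg_{x,p}(i)$ and $\Gamma=\gamma_d+2$. Using Lemma 3.2 for the last bound, we have
$$|f_x(i)|\le1,\qquad\mathbb Ef_x(i)^2\le2p,\qquad\int|f_x(i)|\,\mu(dx)\le\Gamma p. \tag{5.3}$$
Let
$$V=(Np)^{-2}\int\Big(\sum_{i=1}^Nf_x(i)\Big)^2\mu(dx).$$
Then $R(N,p)^2\le V$. Summing covariances gives
$$\mathbb EV\le\frac4{(1-\theta)Np}. \tag{5.4}$$

Next,
$$\mathrm{var}\,V=(Np)^{-4}\sum_{s,t,s',t'\le N}\iint\mathrm{cov}\big(f_x(s)f_x(t),\,f_{x'}(s')f_{x'}(t')\big)\,\mu(dx)\mu(dx').$$
Choose $\ell=O(\log N)$ with $\theta^\ell\le N^{-5}$. Sort the four indices and split them into clusters at every gap of length at least $\ell$. Up to an error $5N^{-5}$, each covariance can be computed as if the clusters were independent.

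The covariance computed in this way vanishes if some cluster is a singleton, or if the clusters are $\{s,t\}$ and $\{s',t'\}$. Two cases remain.

- *There is one cluster.* There are $O(N\ell^3)$ such quadruples. By (5.3), each contributes at most $2\Gamma^2p^2$ after integration.
- *There are two clusters, each with one primed and one unprimed index.* There are $O(N^2\ell^2)$ such quadruples. Up to exchanging $s'$ and $t'$, the covariance is $\mathbb E[f_x(s)f_{x'}(s')]\,\mathbb E[f_x(t)f_{x'}(t')]$. The second factor has modulus at most $2p$. The modulus of the first integrates to at most $\Gamma^2p^2$.

Hence, with constants independent of $N$ and $p$,
$$\mathrm{var}\,V\le C_1\frac{N^{-1}+N\ell^3p^2+N^2\ell^2p^3}{(Np)^4}\le C_2\frac{(\log N)^3}{N}. \tag{5.5}$$

Choose $k_1\ge1$ so that the bound in (5.4) is at most $\eta^2/2$ when $Np\ge k_1$. Consider the grid $N_j=\lceil(1+\eta)^j\rceil$, $p_l=(1+\eta)^{-l}$, where $j,l\ge1$. For each $j$, only $O(j)$ values of $l$ satisfy $N_jp_l\ge k_1$. By (5.5), Chebyshev's inequality and the Borel–Cantelli lemma, almost surely $R(N_j,p_l)\le\eta$ for all large $j$ and all these $l$.

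Now let $N$ be large and $4k_1/N\le p\le1/2$. Take adjacent grid points with $(N_-,p_-)\le(N,p)\le(N_+,p_+)$. Then
$$N_+p_+\le(1+\eta)^3N_-p_-,\qquad N_-p_-\ge k_1.$$
The sum $G=\sum_{i\le N}g_{x,p}(i)$ increases in both $N$ and $p$. If $G_\pm$ are its values at the two grid points, then
$$|G-\mathbb EG|\le|G_+-\mathbb EG_+|+|G_--\mathbb EG_-|+\mathbb E(G_+-G_-).$$
The last term is at most $2(N_+p_+-N_-p_-)$. Thus
$$R(N,p)\le(1+\eta)^3\eta+\eta+2\big((1+\eta)^3-1\big)\le14\eta .$$
Take $k_0=4k_1$. ∎

### Proof of Theorem 1

**(a) implies (b).** After an affine change, we may assume $0\le Y_t\le1$. Put $p=k/n$, and take $n$ large enough that $p\le1/2$ for all $k\le k_n''$. As in Devroye et al. (1994) and Al-shakh et al. (2022), introduce
$$\hat m_{n,k}(x)=\frac1k\sum_{t=1}^nY_t1_{\{X_t\in B(x,p)\}},\qquad \bar m_p(x)=\mathbb E\hat m_{n,k}(x)=\frac1p\int_{B(x,p)}m\,d\mu .$$
Norms in this part are in $L_1(\mu)$, and maxima are over $k_n'\le k\le k_n''$. We claim that
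$$\max_k\|\hat m_{n,k}-\bar m_{k/n}\|\to0\quad\text{almost surely.} \tag{5.6}$$

Fix $\varepsilon\in(0,1/4)$, and apply Lemmas 5.1 and 5.2 with coins independent of $(Z,U)$. Let $\tau_1<\tau_2<\cdots$ be the positive kept times, and let $N_n$ count those not exceeding $n$. By the ergodic theorem,
$$N_n/n\to(1-\varepsilon)\pi(D)\ge1-2\varepsilon\quad\text{almost surely.}$$

The stationary version $(X_i',Y_i')$ of the kept sample satisfies the assumptions of Lemma 5.3. Indeed, $\pi_D\le2\pi$, and adding independent noise does not increase maximal correlations between past and future. The law of $Z_{\tau_1}$ is absolutely continuous with respect to $\pi_D$, because $Z$ almost surely never visits a given $\pi$-null set. The almost sure conclusion of Lemma 5.3 therefore holds for the actual kept sample, centered at the stationary means.

Put $v_p(x)=p^{-1}\mathbb E[Y_1'1_{\{X_1'\in B(x,p)\}}]$. Lemma 3.2 gives
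$$\|v_p\|\le\gamma_d,\qquad\|\pi(D)v_p-\bar m_p\|\le\gamma_d\varepsilon .$$
It also shows that each discarded observation contributes at most $\gamma_d/n$ to $\hat m_{n,k}$ in norm. Hence
$$\|\hat m_{n,k}-\bar m_p\|\le\gamma_d\Big(1-\frac{N_n}n\Big)+R(N_n,p)+\gamma_d\Big|\frac{N_n}n-\pi(D)\Big|+\gamma_d\varepsilon .$$
Since $N_np\ge k_n'N_n/n\to\infty$, the second term tends to zero uniformly in $k$. The upper limit in (5.6) is therefore at most $4\gamma_d\varepsilon$. Letting $\varepsilon\to0$ along a sequence proves (5.6).

Let $\hat e_{n,k}$ denote $\hat m_{n,k}$ with every response replaced by $1$. The indices of the $k$ nearest neighbors and the indices of the observations in $B(x,p)$ form nested sets. Thus
$$|m_{n,k}-\hat m_{n,k}|\le|\hat e_{n,k}-1|.$$
By (5.6) for the constant response, the right side tends to zero in norm, uniformly in $k$, almost surely. Finally, $\|\bar m_p-m\|\to0$ as $p\to0$, by the Lebesgue–Besicovitch differentiation theorem and dominated convergence. This proves (b).

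**(b) implies (c).** Take the k-NN estimate with $k=\lceil\sqrt n\,\rceil$.

**(c) implies (a).** Suppose that (c) holds and (a) fails. We use a diagonal construction in the spirit of Adams and Nobel (1998) and Nobel (1999), carried out over the prescribed chain.

*Step 1: slowly changing fair bits.* This step follows a standard idea for asymptotically invariant sets; compare Jones and Schmidt (1987).

By Lemma 5.1, there are sets $A_n$ with $q(A_n)\to0$ and $\pi(A_n)\to a\in(0,1)$. Put $s_n=1-2\cdot1_{A_n}$. Since $\|Ps_n-s_n\|_2\to0$, ergodicity shows that $s_n$ converges weakly to the constant $1-2a$.

The iterated weak limit of $s_{n_1}\cdots s_{n_r}$ is therefore $(1-2a)^r$, which tends to zero with $r$. This product changes sign between $Z_0$ and $Z_1$ with probability at most $\sum_iq(A_{n_i})$. Consequently, for any $\eta>0$ and finitely many bounded functions $w$, there is a set $A$ with
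$$q(A)<\eta,\qquad\Big|\int(1_A-\tfrac12)\,w\,d\pi\Big|<\eta\quad\text{for each of these }w. \tag{5.7}$$

Split $U_t$ into independent variables: a fair bit $Y_t$, fair bits $(\xi_{t,i})_{i\ge1}$, and uniform variables $(V_{t,j})_{j\ge1}$. Suppose that $\zeta_{t,1},\dots,\zeta_{t,j}$ are fixed functions of $(Z_t,V_{t,1},\dots,V_{t,j})$, and that at each time $t$ they are independent fair bits. Apply (5.7) to the functions
$$w_v(z)=\mathbb P\big((\zeta_{0,1},\dots,\zeta_{0,j})=v\mid Z_0=z\big),\qquad v\in\{0,1\}^j .$$
Given the value $v$ of these bits, the mean of $1_A(Z_t)$ is within $2^j\eta$ of $1/2$. Using $V_{t,j+1}$, flip its more likely value just often enough to make it conditionally fair. Call the result $\zeta_{t,j+1}$.

At each time, the $j+1$ bits are now independent and fair. Moreover,
$$\mathbb P(\zeta_{0,j+1}\ne\zeta_{1,j+1})\le(1+2^{j+1})\eta ,$$
which can be made arbitrarily small.

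*Step 2: the models.* Given these bits and positions $i_1<\dots<i_j$, define a model $M_j$ as follows. The response is $Y_t$. The $i$-th binary digit of $X_t$ is $Y_t\oplus\zeta_{t,l}$ if $i=i_l$ for some $l\le j$, and $\xi_{t,i}$ otherwise. Here $\oplus$ is addition modulo 2. In this model $X_t$ is uniform and $m\equiv1/2$.

Let $G_n$ be the Borel set of data sets for which
$$\int_0^1|\tilde m_n(x)-\tfrac12|\,dx\ge\tfrac14 .$$
We construct the models, sample sizes $n_1<n_2<\cdots$ and compact sets $C_l\subset G_{n_l}$ so that
$$\mathbb P_{M_j}(\mathcal D_{n_l}\in C_l)>1-2^{-l}\qquad(l\le j). \tag{5.8}$$
For $j=0$ there is nothing to check. Suppose that stage $j$ is complete, and put $\varepsilon=2^{-j-1}/3$.

First we choose $i_{j+1}$. By martingale convergence, the indicator of $\{\mathcal D_{n_l}\in C_l\}$ in $M_j$ is within $o(1)$ in $L_1$, as $i\to\infty$, of a variable that does not depend on $(\xi_{t,i})_{t\le n_l}$. There are $2^{n_l}$ ways to flip these digits, and each preserves the probability measure. So the probability that any change of these digits alters the indicator tends to zero. Choose $i_{j+1}>i_j$ so large that the strict inequalities (5.8) survive every possible overwriting of digit $i_{j+1}$.

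Next, for $c\in\{0,1\}$, let $M_j^c$ be the model obtained by overwriting this digit with $Y_t\oplus c$. In $M_j^c$, the variable $X_t$ is still uniform, but $Y_t$ is now a function of $X_t$. Hence $|m-1/2|=1/2$ almost everywhere. By (c), there is $n_{j+1}>n_j$ such that $G_{n_{j+1}}$ has probability greater than $1-\varepsilon$ in both models. By inner regularity, the same holds for a compact subset $C_{j+1}$.

Finally, use Step 1 to choose $\zeta_{t,j+1}$ so that it is constant over $1\le t\le n_{j+1}$ with probability greater than $1-\varepsilon$. This defines $M_{j+1}$. When the bit is constant, the data of $M_{j+1}$ coincide with those of $M_j^0$ or $M_j^1$. Thus $C_{j+1}$ has probability greater than $1-3\varepsilon$, and (5.8) holds at stage $j+1$.

*Step 3: the limit.* Let $M_\infty$ use all the positions $i_l$. It is driven by $Z$, has uniform design, and has $m\equiv1/2$. The data of $M_j$ converge pointwise to those of $M_\infty$. Since $C_l$ is closed, (5.8) gives
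$$\mathbb P_{M_\infty}\Big(\int|\tilde m_{n_l}-m|\,d\mu\ge\tfrac14\Big)\ge1-2^{-l}\quad\text{for every }l.$$
This contradicts (c). ∎

### Proof of Theorem 2

Apply Lemma 3.3 with $\eta=1/16$ to $\sigma(Z_0)$ and $\sigma(Z_s)$, for a sufficiently large fixed $s$. Write $T=P^s$. We obtain $D\subset E$ with $\pi(D)\ge15/16$ and
$$\mathrm{var}\big(Tu(Z_0)\mid Z_0\in D\big)\le16^{-2}\,\mathrm{var}\big(u(Z_s)\mid Z_0\in D\big).$$
With norms taken under $\pi$, this implies
$$\|1_DTu\|_2^2\le16^{-2}\|u\|_2^2+\|u\|_1^2/\pi(D).$$
Put $T_1u=1_DTu$ and $T_0u=1_{E\setminus D}Tu$. Since $T$ is a contraction,
$$\|T_iu\|_2\le16^{-i}\|u\|_2+2\|u\|_1\qquad(i=0,1). \tag{5.9}$$

Fix $\varepsilon>0$. Call a word $\sigma\in\{0,1\}^r$ *good* if
$$\sigma_1+\dots+\sigma_j\ge j/2-L\quad\text{for all }j\le r.$$
The chain $(Z_{si})_i$ is ergodic and $\pi(D)>1/2$. By the ergodic theorem, we can choose $L\ge0$, independently of $r$, so that the word $(1_D(Z_{s(i-1)}))_{1\le i\le r}$ is good with probability at least $1-\varepsilon$.

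Let $K$ be $\mathcal F_{sr}^\infty$-measurable, with at most $2^r$ values. Put
$$u_a(z)=\mathbb P(K=a\mid Z_{sr}=z),\qquad v_a=\sum_{\sigma\text{ good}}T_{\sigma_1}\cdots T_{\sigma_r}u_a .$$
Then $u_a\ge0$ and $\sum_au_a=1$. By the Markov property,
$$\sum_a\|T^ru_a-v_a\|_1\le\varepsilon. \tag{5.10}$$

For a good word, $16^{-(\sigma_1+\dots+\sigma_j)}\le16^L4^{-j}$. Iterating (5.9) therefore gives
$$\|T_{\sigma_1}\cdots T_{\sigma_r}u_a\|_2\le16^L\Big(4^{-r}+2\sum_{j=1}^r4^{-(j-1)}\|T_{\sigma_{j+1}}\cdots T_{\sigma_r}u_a\|_1\Big).$$
For each $j$, positivity and stationarity give
$$\sum_a\ \sum_{\sigma_{j+1},\dots,\sigma_r}\|T_{\sigma_{j+1}}\cdots T_{\sigma_r}u_a\|_1=1 .$$
There are $2^j$ choices for $\sigma_1,\dots,\sigma_j$, and at most $4^r$ pairs $(a,\sigma)$. Summing, we get a bound independent of $r$ and $K$:
$$\sum_a\|v_a\|_2\le16^L\Big(1+2\sum_{j\ge1}2^j4^{-(j-1)}\Big)=9\cdot16^L. \tag{5.11}$$

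Let $\Pi v=\int v\,d\pi$. If $\|v\|_2\le1$, truncating $v$ at a level $\lambda$ and using Lemma 3.1 gives
$$\|(P^g-\Pi)v\|_1\le4\lambda\alpha(g)+2/\lambda.$$
Optimizing in $\lambda$ shows that $\|(P^g-\Pi)v\|_1\le6\sqrt{\alpha(g)}\,\|v\|_2$ for all $v$. By (5.10) and (5.11),
$$\beta(\mathcal F_{-\infty}^{-g},K)=\frac12\sum_a\|(P^g-\Pi)T^ru_a\|_1\le\varepsilon+27\cdot16^L\sqrt{\alpha(g)} .$$

Take $r=\lfloor n/(2s)\rfloor$, $g=n-sr$ and $c=1/(3s)$. For large $n$, we have $e^{cn}\le2^r$. By stationarity, the upper limit of the supremum in Theorem 2 is at most $\varepsilon$. Since $c$ does not depend on $\varepsilon$, the theorem follows. ∎

### Proof of Theorem 3

We use the familiar link between transportation inequalities and the very weak Bernoulli property; see Marton and Shields (1994) and Austin (2018). Lemma 3.4 splits the law of a long block into concentrated pieces. Theorem 2 shows that the past has almost no influence on which piece occurs.

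Let $\xi_t=\varphi(Z_t)$ take values in a finite set $A$. Let $h$ be its entropy rate, and put
$$\Delta(n)=H(\xi_1^n)-nh.$$
Then $0\le\Delta(n)=o(n)$. Fix $\varepsilon\in(0,1)$. Take $c$ from Theorem 2 and $C,b$ from Lemma 3.4. Choose $\ell$ with $C\Delta(\ell)/\ell\le c\varepsilon/2$.

For large $r$, put $N=\ell r$ and $g=\lceil\varepsilon N\rceil$. Regard $W=\xi_{g+1}^{g+N}$ as a word of length $r$ over the alphabet $A^\ell$. Its law $\lambda$ satisfies
$$\mathrm{TC}(\lambda)=rH(\xi_1^\ell)-H(\xi_1^N)\le r\Delta(\ell).$$
For large $r$, Lemma 3.4 therefore gives a partition with at most $Ce^{c\varepsilon N/2}\le e^{cg}$ cells.

Let $K$ be the index of the cell containing $W$, and let $\mathcal G=\sigma(\xi_t:t\le0)$. By Theorem 2,
$$\beta(\mathcal G,K)\to0\quad\text{as }r\to\infty. \tag{5.12}$$

Write $\lambda=\sum_ap_a\lambda_a$ according to the value of $K$. Write $\lambda^{\mathcal G}=\sum_ap_a^{\mathcal G}\lambda_a^{\mathcal G}$ for the same decomposition conditionally on $\mathcal G$. The distance $\bar d$ is convex and is bounded by total variation, so
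$$\bar d(\lambda^{\mathcal G},\lambda)\le p_1^{\mathcal G}+\sum_{a\ge2}p_a^{\mathcal G}\,\bar d(\lambda_a^{\mathcal G},\lambda_a)+\frac12\sum_a|p_a^{\mathcal G}-p_a| .$$
Apply Lemma 3.4 and take expectations:
$$\mathbb E\,\bar d(\lambda^{\mathcal G},\lambda)\le2\varepsilon+\frac{I(W;\mathcal G\mid K)}{br}+\beta(\mathcal G,K). \tag{5.13}$$
Since $K$ is a function of $W$,
$$I(W;\mathcal G\mid K)\le I(W;\mathcal G)\le H(W)-H(W\mid\xi_t,\ t\le g)=\Delta(\ell r)=o(r).$$
Together with (5.12), this shows that the right side of (5.13) is $2\varepsilon+o(1)$.

The normalized Hamming distance on $A^N$ is at most that on $(A^\ell)^r$. Restoring the first $g$ symbols costs at most $g/(g+N)\le\varepsilon+o(1)$. Hence, for large $r$,
$$\mathbb E\,\bar d\big(\mathrm{Law}(\xi_1^{g+N}\mid\mathcal G),\ \mathrm{Law}(\xi_1^{g+N})\big)\le4\varepsilon .$$
Thus $(\xi_t)$ is very weak Bernoulli.

Finally, take an increasing sequence of finite partitions that generates the Borel σ-algebra of $E$. The corresponding factors increase and generate the whole chain. Lemma 3.5 completes the proof. ∎

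## 6. Examples.

**Mixing autoregressions.** Let $(W_t)$ be a stationary α-mixing Markov sequence of order $p$. The window $Z_t=(W_{t-p},\dots,W_t)$ is then an α-mixing Markov chain. Take
$$X_t=(W_{t-1},\dots,W_{t-p}),\qquad Y_t=\psi(W_t),$$
with $\psi$ bounded and Borel. If $X_t$ has a density, Theorem 1 applies.

For the Gaussian model $W_t=0.9W_{t-1}+\varepsilon_t$ simulated by Al-shakh et al. (2022), this covers the estimation of $\mathbb P(W_t\le y\mid W_{t-1})$ with $k$ growing arbitrarily slowly. It does not cover the unbounded response $W_t$ itself.

**An autoregression that is not α-mixing.** Let $Z_t=(Z_{t-1}+\varepsilon_t)/2$, where the $\varepsilon_t$ are i.i.d. fair bits. This chain is ergodic and aperiodic. It is not α-mixing, because $Z_0=2^nZ_n \bmod 1$ almost surely. By Theorem 1, no estimate is consistent for all the samples it drives. The chain is nevertheless Bernoulli, so the converse of Theorem 3 is false.

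**Chains with singular transitions.** Let a finitely generated group act on a nonatomic space $(E,\pi)$, preserving $\pi$. Put $Z_t=g_tZ_{t-1}$, where the $g_t$ are i.i.d. uniform on a finite symmetric generating set $\Sigma$ containing the identity.

Here (2.1) is exactly strong ergodicity of the action. When it holds, the identity in $\Sigma$ makes the chain aperiodic, so Lemma 5.1 shows that all three theorems apply. One example is $SL_2(\mathbb Z)$ acting on the two-dimensional torus (Schmidt, 1980). There are also strongly ergodic actions with no spectral gap (Schmidt, 1981).

None of these chains is β-mixing. Indeed, let $K$ record the cell containing $Z_n$ in a partition of $E$ into $N$ sets of equal mass. Given $Z_0$, the variable $K$ has at most $|\Sigma|^n$ possible values. Therefore
$$\beta(\mathcal F_{-\infty}^0,K)\ge1-|\Sigma|^n/N .$$
This also shows that $e^{cn}$ in Theorem 2 cannot be replaced by a superexponential sequence.

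## 7. Conclusion.

For samples driven by an ergodic aperiodic Markov chain and satisfying (1.1), there are only two possibilities. If the chain is α-mixing, the k-NN estimate converges almost surely under the i.i.d. conditions on $k$. Otherwise, no estimate is consistent for all these samples. In the first case the chain is also isomorphic to an i.i.d. sequence, whatever its mixing rate.

We have not treated unbounded responses, or mixing sequences that are not driven by an α-mixing chain. A natural next question is whether the dichotomy has an analogue for Markov random fields.

## Reference.

- Adams, T. M.; Nobel, A. B., On density estimation from ergodic processes, Ann. Probab. 26 (1998) 794–804.
- Al-shakh, D. A.; Deribati, M.; Younso, A., Almost sure convergence of the k-NN regression estimate under mixing condition, Arab Journal of Sciences and Research Publishing 8(1) (2022) 102–116.
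- Austin, T., Measure concentration and the weak Pinsker property, Publ. Math. IHÉS 128 (2018) 1–119.
- Berbee, H., Random Walks with Stationary Increments and Renewal Theory, Mathematisch Centrum (1979).
- Boutonnet, R.; Ioana, A.; Salehi Golsefidy, A., Local spectral gap in simple Lie groups and applications, Invent. Math. 208 (2017) 715–802.
- Bradley, R. C., Approximation theorems for strongly mixing random variables, Michigan Math. J. 30 (1983) 69–81.
- Bradley, R. C., Basic properties of strong mixing conditions. A survey and some open questions, Probab. Surv. 2 (2005) 107–144.
- Devroye, L.; Györfi, L.; Krzyżak, A.; Lugosi, G., On the strong universal consistency of nearest neighbor regression function estimates, Ann. Statist. 22 (1994) 1371–1385.
- Dolgopyat, D.; Kanigowski, A.; Rodriguez Hertz, F., Exponential mixing implies Bernoulli, Ann. of Math. 199 (2024) 1225–1292.
- Friedman, N. A.; Ornstein, D. S., On isomorphism of weak Bernoulli transformations, Adv. Math. 5 (1970) 365–394.
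- Gao, Y.; Hou, Y.; Lin, Z., Nearest-neighbor radii under dependent sampling, arXiv:2605.14343 (2026).
- Györfi, L.; Kohler, M.; Krzyżak, A.; Walk, H., A Distribution-Free Theory of Nonparametric Regression, Springer (2002).
- Holst, M.; Irle, A., Nearest neighbor classification with dependent training sequences, Ann. Statist. 29 (2001) 1424–1442.
- Irle, A., On consistency in nonparametric estimation under mixing conditions, J. Multivariate Anal. 60 (1997) 123–147.
- Jones, V. F. R.; Schmidt, K., Asymptotically invariant sequences and approximate finiteness, Amer. J. Math. 109 (1987) 91–114.
- Lawler, G. F.; Sokal, A. D., Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality, Trans. Amer. Math. Soc. 309 (1988) 557–580.
- Li, K.; Vigolo, F.; Zhang, J., Asymptotic expansion in measure and strong ergodicity, J. Topol. Anal. 15 (2023).
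- Marrakchi, A., Strongly ergodic actions have local spectral gap, Proc. Amer. Math. Soc. 146 (2018) 3887–3893.
- Martin, N. F. G., The Rosenblatt mixing condition and Bernoulli shifts, Ann. Probab. 2 (1974) 333–338.
- Marton, K.; Shields, P. C., The positive-divergence and blowing-up properties, Israel J. Math. 86 (1994) 331–348.
- Nobel, A. B., Limits to classification and regression estimation from ergodic processes, Ann. Statist. 27 (1999) 262–273.
- Ornstein, D. S., Ergodic Theory, Randomness, and Dynamical Systems, Yale University Press (1974).
- Rio, E., Asymptotic Theory of Weakly Dependent Random Processes, Springer (2017).
- Rosenblatt, M., Uniform ergodicity and strong mixing, Z. Wahrsch. Verw. Gebiete 24 (1972) 79–84.
- Sancetta, A., Nearest neighbor conditional estimation for Harris recurrent Markov chains, J. Multivariate Anal. 100 (2009) 2224–2236.
- Schmidt, K., Asymptotically invariant sequences and an action of SL(2,Z) on the 2-sphere, Israel J. Math. 37 (1980) 193–208.
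- Schmidt, K., Amenability, Kazhdan's property T, strong ergodicity and invariant means for ergodic group-actions, Ergodic Theory Dynam. Systems 1 (1981) 223–236.
- Stone, C. J., Consistent nonparametric regression, Ann. Statist. 5 (1977) 595–645.
- Yakowitz, S., Nearest neighbor regression estimation for null-recurrent Markov time series, Stochastic Process. Appl. 48 (1993) 311–318.
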